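# Self-tuning online gradient descent learning algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ying and Pontil bounded the error of the last iterate of unregularized least-square online gradient descent in a reproducing kernel Hilbert space. Their rates require step sizes tuned to the unknown regularity $\beta$ of the regression function. We give one explicit rule for the step sizes which needs neither $\beta$, nor the noise level, nor the sample number $T$. Under their assumptions, its last iterate satisfies an oracle inequality which matches all of their tunings at once, up to a constant in the sample error and a lower order term. It gives the rate $(\ln T/T)^{2\beta/(2\beta+1)}$ simultaneously for all $\beta\le1/2$, and a version with known $T$ does so for all $\beta>0$. No estimator can reduce the logarithm in the leading term of the inequality, and no deterministic sequence of step sizes satisfies the inequality.

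**Keywords and Phrases:** Online learning, reproducing kernel Hilbert space, last iterate, adaptive step sizes, oracle inequality.

## 1 Introduction

Let $K$ be a Mercer kernel on a compact Euclidean set $X$, with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)>0$. Samples $z_t=(x_t,y_t)$ are drawn independently from a distribution $\rho$ on $X\times\mathbb R$, of which we assume only that $\int y^2d\rho<\infty$. Write $\mathcal E(f)=\int(f(x)-y)^2d\rho$, let $f_\rho(x)=\mathbb E[y\mid x]$, and let $\|\cdot\|_\rho$ be the norm of $\mathcal L^2_{\rho_X}$. Then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$.

We study the algorithm
$$f_1=0,\qquad f_{t+1}=f_t-\eta_t(f_t(x_t)-y_t)K_{x_t}.\tag{1.1}$$
The main theorem of Ying and Pontil [18] concerns $\eta_t=t^{-\theta}/\mu$ with $\theta\in(0,1)$ and $\mu$ sufficiently large. It states that
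$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2\le\mathcal K\big(b_\theta\sqrt\mu\,T^{-\frac{1-\theta}2},f_\rho\big)^2+\frac c\mu\,T^{-\min\{\theta,1-\theta\}}\ln\frac{8T}{1-\theta}.\tag{1.2}$$
Here $\mathcal K(s,f_\rho)=\inf_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho+s\|f\|_K\}$, the number $b_\theta\ge2\kappa$ is explicit, and $c$ is comparable to $\int y^2d\rho$ for fixed $\theta$ and $\kappa$.

The best $\theta$ and $\mu$ in (1.2) depend on $f_\rho$, and a wrong $\theta$ costs a power of $T$. We show that (1.1) can find the right step sizes as it runs. It still makes one pass along one trajectory, with no averaging, projection or validation set.

Section 2 states the results and relates them to earlier work. Section 3 treats a block of iterations with a constant step size, and Section 4 studies how the step size changes between blocks. The error bounds are proved in Section 5, and the rates and lower bounds in Section 6.

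## 2 Main results

Fix any $M\ge0$; the choice $M=0$ is allowed. Put $\bar\gamma=1/(50\kappa^2)$ and $\epsilon_j=\bar\gamma4^{-j}$.

A *stage of order $j$* consists of $3j$ consecutive blocks of $m_j=2^j$ samples each. The step size is constant on each block and equals $\epsilon_j$ on the first. If it equals $\gamma$ on the block $I$, then on the next block it equals
$$\gamma^+=\begin{cases}\min\{2\gamma,\bar\gamma\}&\text{if }\ \Big\|\sum_{t\in I}(f_t(x_t)-y_t)K_{x_t}\Big\|_K^2>3600\,\kappa^2\sum_{t\in I}(M^2+y_t^2),\\[1mm] \max\{\gamma/2,\epsilon_j\}&\text{otherwise.}\end{cases}\tag{2.1}$$
The *universal rule* runs (1.1) through stages of order $1,2,3,\dots$, without ever resetting the iterate. Thus $\eta_t$ depends only on $z_1,\dots,z_{t-1}$. The norm in (2.1) can be updated from the kernel values that (1.1) already evaluates.

Two quantities enter the bounds but not the rule:
$$\sigma^2=M^2+\int y^2d\rho,\qquad q=\min\Big\{a\ge1:\int\min\{M^2+y^2,a\sigma^2\}\,d\rho\ge\frac{\sigma^2}2\Big\}.$$
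The number $q$ is always finite, and $q=1$ if $\int y^2d\rho\le M^2$.

We write $L_Ku=\int u(x)K_x\,d\rho_X$ for the integral operator. The letters $C,C_1,C_2,\dots$ denote absolute constants, and $C$ may change from line to line.

### 2.1 Main theorems

**Theorem 1.** *Define $f_t$ by (1.1) with the universal rule. Then, for every $T\ge10$,*
$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2\le\inf_{f\in\mathcal H_K}\Big\{\|f-f_\rho\|_\rho^2+C\kappa\sigma\|f\|_K\sqrt{\frac{\ln T}T}\Big\}+Cq^2\sigma^2\sqrt{\frac{\ln T}T}.\tag{2.2}$$

Like (1.2), this bound is capacity independent and has the constant one in front of $\|f-f_\rho\|_\rho^2$. The next statement compares the two bounds.

**Corollary 1.** *The same iterates satisfy, for all $\theta\in(0,1)$, $\mu>0$ and $T\ge10$,*
$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2\le\mathcal K\big(b_\theta\sqrt\mu\,T^{-\frac{1-\theta}2},f_\rho\big)^2+\frac{C\sigma^2}\mu T^{-\theta}\ln T+Cq^2\sigma^2\sqrt{\frac{\ln T}T}.$$
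*Moreover, the left-hand side converges to $\inf_{f\in\mathcal H_K}\|f-f_\rho\|_\rho^2$.*

For each $\theta$ and $\mu$, the last term is of smaller order than the last term of (1.2). Since the algorithm no longer contains $\theta$ or $\mu$, they may be chosen in hindsight.

**Theorem 2.** *Use the universal rule and let $f_\rho\in L_K^\beta(\mathcal L^2_{\rho_X})$. Assume either that (a) $0<\beta\le1/2$, or that (b) $\beta>1/2$ and $\sup_x\|L_K^{-\beta}K_x\|_\rho<\infty$. Then*
$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2=O\Big(\Big(\frac{\ln T}T\Big)^{\frac{2\beta}{2\beta+1}}\Big).\tag{2.3}$$

In [18, Theorem 3] the rate is $T^{-2\beta/(2\beta+1)}\ln T$ for $\beta\le1/2$, with step sizes that depend on $\beta$. When $T$ is known, the kernel condition in (b) can be dropped.

**Theorem 3.** *Given $T\ge6$, run (1.1) through a single stage, of the largest order $j$ with $3j2^j\le T$, and set the remaining step sizes to zero. Then*
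$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2\le\inf_{S>0}\Big\{\|e^{-SL_K}f_\rho\|_\rho^2+C\kappa^2\sigma^2\frac{S\ln T}T\Big\}+Cq^2\sigma^2\frac{\ln T}T.\tag{2.4}$$
*In particular, (2.3) holds whenever $f_\rho\in L_K^\beta(\mathcal L^2_{\rho_X})$, for every $\beta>0$.*

To discuss sharpness, let $\mathcal P_\beta$ consist of the distributions with $\int y^2d\rho\le2$ and $f_\rho=L_K^\beta u$ for some $\|u\|_\rho\le1$. For an estimator $\hat f_T$ based on $T$ samples, put
$$R_T(\beta)=\sup_{\rho\in\mathcal P_\beta}\mathbb E\|\hat f_T-f_\rho\|_\rho^2.$$
With $M^2=2$, the rates in Theorems 2(a) and 3 hold uniformly on $\mathcal P_\beta$.

**Theorem 4.** *Let $X=[0,1]$, $K(x,x')=xx'$ and $0<\beta<\beta'$.*

1. *If any estimator satisfies $R_T(\beta')=O(T^{-\frac{2\beta}{2\beta+1}-\delta})$ for some $\delta>0$, then $\liminf_T(T/\ln T)^{\frac{2\beta}{2\beta+1}}R_T(\beta)>0$.*
2. *Let $\hat f_T=f_{T+1}$ with deterministic $\eta_t\ge0$, possibly depending on $T$. If $R_T(\beta)\le T^{-\frac{2\beta}{2\beta+1}+o(1)}$, then $R_T(\beta')\ge T^{-\frac{2\beta}{2\beta+1}-o(1)}$.*
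3. *Let $\hat f_T=f_{T+1}$ with deterministic $\eta_t\ge0$ not depending on $T$. Then $\limsup_T\sqrt{T/\ln T}\,R_T(1/2)=\infty$.*

By part 1, (2.3) is the exact adaptive rate, logarithm included, for all $\beta<1/2$ in Theorem 2 and all $\beta>0$ in Theorem 3. Taking $\beta=1/4$ and $\beta'=1/2$ shows that no estimator can replace $\ln T$ by $o(\ln T)$ inside the infimum in (2.2).

Parts 2 and 3 show that the step sizes must depend on the data. On $\mathcal P_{1/2}$, the universal rule has a rate that no deterministic sequence attains, even one designed for that class.

### 2.2 Comparisons and discussions

First, much work after [18] sharpened the rates for tuned parameters. Rates without logarithms were obtained with regularization [16], with averaging [9], and for the last iterate under capacity conditions [10, 13]. The tuning in these results uses the regularity exponent. Our condition (b) is a pointwise form of the trace condition of Guo and Shi [10]. We do not improve these rates when $\beta$ is known. Our logarithm is the cost of not knowing it.

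Second, the closest earlier result is due to Orabona [14]. He formulated the goal of a bound of the type (2.2), and reached it up to logarithms with a different algorithm. His guarantee is for the average of the iterates, requires a Lipschitz loss, and saturates at $\beta=1/2$. Vovk [17] obtained related bounds for an averaged predictor with the square loss and bounded outputs. The parameter-free methods of [4, 11] also have guarantees for averages, and the conversion in [6] builds averaging into the update. To our knowledge, no adaptive bound of this type was available for the last iterate of (1.1), even with bounded outputs.

Third, the test in (2.1) compares the distance travelled with the size of the noise. This idea is taken from Carmon and Hinder [4] and Ivgi, Hinder and Carmon [11]; see also the diagnostic in [15]. It is related to the discrepancy principle, which was recently analyzed as a stopping rule for stochastic gradient descent with a fixed design and known noise level [12]. Our main new ingredient is a family of potentials (Proposition 1) in which the cost of each doubling is paid by the progress that triggered it.

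Fourth, the lower bounds use known techniques. Part 1 of Theorem 4 follows the constrained risk argument of Brown and Low [2]; compare [5]. Part 3 rests on a summability condition of the kind found by Li, Chen and Wang [7] for time-uniform bounds in smooth convex optimization.

Finally, we note some limits. The examples in Theorem 4 have large conditional variance on a rare input, which the setting of [18] permits. Under stronger noise assumptions, batch methods can adapt at a smaller cost [1, 3], and we do not know whether (1.1) can. We do not claim that the logarithm in Theorem 2 is necessary for $\beta\ge1/2$. Unlike those of [14], our rates do not improve for noiseless data. The numerical constants have not been optimized.

## 3 Error decomposition and basic estimates

Replacing $K$ by $K/\kappa^2$ and $\eta_t$ by $\kappa^2\eta_t$ changes neither the iterates nor the test. We therefore assume $\kappa=1$. We also assume $\sigma>0$, since otherwise all iterates vanish.

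Write $L=L_K$. For $u\in\mathcal L^2_{\rho_X}$ and $h\in\mathcal H_K$ we have $\langle Lu,h\rangle_K=\langle u,h\rangle_\rho$, and $0\le L\le I$ on both spaces. For $\lambda>0$ define the quadratic form
$$Q_\lambda(u)=\lambda\langle(L+\lambda)^{-1}u,u\rangle_\rho=\inf_{f\in\mathcal H_K}\{\|u-f\|_\rho^2+\lambda\|f\|_K^2\}.\tag{3.1}$$
The infimum is attained at $f=L(L+\lambda)^{-1}u$. We set $Q_\infty(u)=\|u\|_\rho^2$ and $\mathcal D(\lambda)=Q_\lambda(f_\rho)$, so that $\mathcal D(\lambda)\le\sigma^2$.

### 3.1 Error decomposition

Conditionally on the past, a block starts from a fixed $h_0\in\mathcal H_K$ and has a fixed step size $0<\gamma\le1/50$. After relabelling the samples, it reads
$$h_{i+1}=h_i-\gamma(h_i(x_i)-y_i)K_{x_i},\qquad i\ge0.$$
Put $u=h_0-f_\rho$, $W=I-\gamma L$ and $\mathcal B_i=L(h_i-f_\rho)-(h_i(x_i)-y_i)K_{x_i}$. As in [18],
$$h_n-f_\rho=W^nu+N_n,\qquad N_n=h_n-\mathbb Eh_n=\gamma\sum_{i<n}W^{n-1-i}\mathcal B_i.\tag{3.2}$$
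Define
$$d_n=\|\mathbb Eh_n-h_0\|_K,\qquad V_n=\gamma^2\sum_{i<n}\mathbb E\,\mathcal E(h_i).$$
The $\mathcal B_i$ are martingale differences with $\mathbb E\|\mathcal B_i\|_K^2\le\mathbb E\,\mathcal E(h_i)$. Hence
$$\mathbb E\|N_n\|_K^2\le V_n,\qquad \mathbb E\|h_n-h_0\|_K^2\le d_n^2+V_n.\tag{3.3}$$

### 3.2 Estimates for the approximation error

The mean displacement $d_n$ bounds the remaining gradient, and is itself bounded by the progress made.

**Lemma 1.** *For $s=\gamma n$ and $\lambda\in(0,\infty]$,*
$$s^2\langle LW^nu,W^nu\rangle_\rho\le d_n^2\le(s+1/\lambda)\big(Q_\lambda(u)-Q_\lambda(W^nu)\big).$$

*Proof.* For $\xi\in[0,1]$ put $w=(1-\gamma\xi)^n$ and $\phi(\xi)=\gamma\sum_{i<n}(1-\gamma\xi)^i$. Then $\xi\phi=1-w$ and $sw\le\phi\le s$. Since $\mathbb Eh_n-h_0=-L\phi(L)u$, we have $d_n^2=\langle L\phi(L)^2u,u\rangle_\rho$. This gives the first inequality.

For the second, note that $\phi\cdot(1+\xi/\lambda)\le s+1/\lambda$. Therefore
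$$\xi\phi^2=(1-w)\phi\le(s+1/\lambda)\frac{1-w^2}{1+\xi/\lambda},$$
and the spectral theorem completes the proof. ∎

### 3.3 Estimates for the sample error

We need variance bounds without a logarithm. The following lemma is proved in the Appendix.

**Lemma 2.** *For every $n\ge0$,*
$$\mathbb E\|N_n\|_\rho^2\le10\gamma\,\mathcal E(h_0)\qquad\text{and}\qquad\mathbb E\|N_n\|_\rho^2\le\frac{21V_n}{\gamma(n+1)}.$$

The first bound and (3.2) give
$$\mathbb E\,\mathcal E(h_n)\le(1+10\gamma)\,\mathcal E(h_0).\tag{3.4}$$
Applying this from $h_0$ to $h_i$, and from $h_i$ to $h_n$, yields
$$\tfrac56\gamma^2n\,\mathbb E\,\mathcal E(h_n)\le V_n\le\tfrac65\gamma^2n\,\mathcal E(h_0).\tag{3.5}$$

## 4 Learning sequence and step sizes

Consider a block in a stage of order $j$. Put $m=m_j$, $d=d_m$, $V=V_m$ and $\Lambda=\sum_{i<m}(M^2+y_i^2)$. The test in (2.1) succeeds exactly when
$$\|h_m-h_0\|_K^2>3600\,\gamma^2\Lambda.$$
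Since $\epsilon_j\le\gamma\le1/50$, we always have $\gamma/2\le\gamma^+\le2\gamma$.

The gradient noise grows with $\mathcal E(h_i)$. To control it, let $r(h)$ be the distance in $\mathcal H_K$ from $h$ to the closed convex set $\{f:\mathcal E(f)\le\sigma^2\}$. Note that $r(0)=0$.

**Lemma 3.** *Let $\Xi=\gamma\sum_{i<m}\mathbb E(\mathcal E(h_i)-\sigma^2)_+$. Then $V\le\gamma^2m\sigma^2+\gamma\Xi$ and*
$$\mathbb E\,r(h_m)^2\le r(h_0)^2-\Xi+V\le r(h_0)^2+\gamma^2m\sigma^2.$$

*Proof.* The bound on $V$ follows from its definition, and it implies the last inequality. Let $g$ be the projection of $h_i$ onto the convex set. Then
$$2\langle L(h_i-f_\rho),h_i-g\rangle_K\ge(\mathcal E(h_i)-\sigma^2)_+.$$
Indeed, both sides vanish if $h_i$ lies in the set, and otherwise this follows from the convexity of $\mathcal E$. Expanding $\|h_{i+1}-g\|_K^2$ gives
$$\mathbb E[r(h_{i+1})^2\mid h_i]\le r(h_i)^2-\gamma(\mathcal E(h_i)-\sigma^2)_++\gamma^2\mathcal E(h_i).$$
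Take expectations and sum over $i<m$. ∎

For $\lambda\in(0,\infty]$ define
$$\nu=\min\Big\{\lambda,\frac{50}m\Big\},\qquad\omega=\min\Big\{\lambda,\frac1{\gamma m}\Big\},\qquad\psi(\gamma)=\sigma^2\gamma\min\{\lambda\gamma m,1\},$$
and introduce the potential
$$U_\lambda(h,\gamma)=Q_\lambda(h-f_\rho)+\nu\,r(h)^2+100\,\psi(\gamma).$$
In particular, $U_\infty(h,\gamma)=\|h-f_\rho\|_\rho^2+50\,r(h)^2/m+100\sigma^2\gamma$. The rule (2.1) makes all these potentials decrease in expectation, up to a small error.

**Proposition 1.** *For every $\lambda\in(0,\infty]$,*
$$\mathbb E\,U_\lambda(h_m,\gamma^+)\le U_\lambda(h_0,\gamma)-25\,\omega V+C_1\min\{\lambda m,1\}\frac{q^2\sigma^2}{m^2}.$$

*Proof.* We estimate the three parts of $U_\lambda$ in turn. By (3.1), (3.3) and Lemma 2,
$$\mathbb EQ_\lambda(N_m)\le\min\{\lambda V,\,21V/(\gamma m)\}\le21\omega V.$$
Since $\gamma m+1/\lambda\le2/\omega$, Lemma 1 and (3.2) give
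$$\mathbb EQ_\lambda(h_m-f_\rho)\le Q_\lambda(u)-\tfrac12\omega d^2+21\omega V.\tag{4.1}$$
Since $\nu\le\omega$, Lemma 3 gives
$$\nu\,\mathbb E\,r(h_m)^2\le\nu\,r(h_0)^2-\nu\Xi+\omega V.\tag{4.2}$$

The variables $\min\{M^2+y_i^2,q\sigma^2\}/(q\sigma^2)$ are independent, lie in $[0,1]$, and have mean at least $1/(2q)$. The multiplicative Chernoff bound therefore shows that
$$\pi:=\mathbb P(\Lambda<m\sigma^2/4)\le e^{-m/(16q)}\le256q^2/m^2.$$
By (3.3) and Markov's inequality, the test succeeds with probability
$$p\le\pi+\frac{d^2+V}{900\gamma^2m\sigma^2}.$$
The function $\psi$ is increasing, with $\psi(2\gamma)\le4\psi(\gamma)$ and $\psi(\gamma/2)\le\psi(\gamma)/2$. Hence $\mathbb E\psi(\gamma^+)\le(\frac12+4p)\psi(\gamma)+\psi(\epsilon_j)$. Using $\psi(\gamma)=\omega\gamma^2m\sigma^2$, we obtain
$$100\,\mathbb E\psi(\gamma^+)\le50\psi(\gamma)+\tfrac49\omega(d^2+V)+\zeta,\tag{4.3}$$
where
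$$\zeta=100\psi(\epsilon_j)+400\pi\psi(\gamma)\le C_1\min\{\lambda m,1\}\,q^2\sigma^2/m^2.$$

Adding (4.1)–(4.3) gives
$$\mathbb E\,U_\lambda(h_m,\gamma^+)-U_\lambda(h_0,\gamma)\le23\omega V-50\psi(\gamma)-\nu\Xi+\zeta.$$
Finally, $50\omega\gamma\le\nu$, so Lemma 3 yields $50\omega V\le50\psi(\gamma)+\nu\Xi$. The claim follows. ∎

We must also show that the step size grows when it is too small. Put $B=10^6$ and $Y=\sigma^2+\mathcal E(h_0)$. Call the block *calm* if
$$d^2\le B\gamma^2mY.$$
This property depends only on $h_0,\gamma,m$ and $\rho$, so it is determined before the block starts.

**Lemma 4.** *If the block is not calm, then*
$$\mathbb E\big[\|h_m-f_\rho\|_\rho^2/\gamma^+\big]\le0.6\,\|u\|_\rho^2/\gamma.$$

*Proof.* Lemma 1 with $\lambda=\infty$ gives $d^2\le\gamma m\|u\|_\rho^2$. Hence $B\gamma Y<\|u\|_\rho^2\le Y$. In particular $\gamma<1/B$, so a successful test gives $\gamma^+=2\gamma$. Moreover, Lemma 2 gives $\mathbb E\|N_m\|_\rho^2\le10\|u\|_\rho^2/B$.

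On the event $\Omega$ that the test fails,
$$d^2\le2\|N_m\|_K^2+7200\gamma^2\Lambda.$$
By (3.3) and (3.5), the right-hand side has mean at most $7200\gamma^2mY$. Thus $\mathbb P(\Omega)\le7200/B$. Using (3.2) and $\gamma^+\ge\gamma/2$, we conclude that
$$\gamma\,\mathbb E\frac{\|h_m-f_\rho\|_\rho^2}{\gamma^+}\le\frac{\|u\|_\rho^2+\mathbb E\|N_m\|_\rho^2}2+4\,\mathbb P(\Omega)\|u\|_\rho^2+4\,\mathbb E\|N_m\|_\rho^2\le0.6\,\|u\|_\rho^2.\qquad∎$$

## 5 Error bounds and convergence

### 5.1 Proofs of error bounds

Consider a stage of order $j$, and put $m=m_j$ and $J=3j$. Let $g_k$ and $\gamma_k$ be the starting function and the step size of its $k$th block. Let $g_{J+1}$ be the final function and $\gamma_{J+1}=\gamma_J^+$. The next result shows that one stage competes with the gradient flow stopped at any time $S$.

**Proposition 2.** *For every fixed $g_1\in\mathcal H_K$ and every $S\ge1$,*
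$$\mathbb E\,U_\infty(g_{J+1},\gamma_{J+1})\le\|e^{-SL}(g_1-f_\rho)\|_\rho^2+\frac{50}mr(g_1)^2+\frac{CS}m\big(\sigma^2+\|g_1-f_\rho\|_\rho^2\big)+\frac{Cq^2\sigma^2}m.$$

*Proof.* The errors in Proposition 1 add up to at most $Cq^2\sigma^2/m$ over the stage. If $S>m$, the claim follows at once from that proposition with $\lambda=\infty$. So assume $S\le m$.

Put $u_k=g_k-f_\rho$, $Y_k=\sigma^2+\mathcal E(g_k)$ and $S_k=m\sum_{i<k}\gamma_i$. Note that $Y_1\le2\sigma^2+\|u_1\|_\rho^2$. Write $\mathbb E_k$ for the expectation given the samples before block $k$.

Let $\tau$ be the first $k\le J$ such that block $k$ is calm or $S_{k+1}\ge S$. On the event $\Omega_0$ that there is no such $k$, set $\tau=J$. The events $\{\tau=k\}$ and $\{\tau=k\}\setminus\Omega_0$ are determined before block $k$. Since $S_\tau<S$, $m\gamma_1\le1$, and the step size at most doubles, we have
$$S_{\tau+1}\le3S,\qquad\gamma_{\tau+1}\le4S/m.\tag{5.1}$$
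By Proposition 1 and optional stopping, it suffices to prove the stated bound for $\mathbb E\,U_\infty(g_{\tau+1},\gamma_{\tau+1})$. Lemma 3 and (5.1) give
$$\mathbb E\Big[\frac{50}mr(g_{\tau+1})^2+100\sigma^2\gamma_{\tau+1}\Big]\le\frac{50}mr(g_1)^2+\frac{403\sigma^2S}m.$$
It remains to estimate $\mathbb E\|u_{\tau+1}\|_\rho^2$.

*The noise up to time $\tau$.* Put $\alpha_k=e^{-11S_k/S}$. Then $\alpha_{k+1}(1+11m\gamma_k/S)\le\alpha_k$. By (3.4) and $S\le m$,
$$\mathbb E_k[\alpha_{k+1}Y_{k+1}]\le\alpha_{k+1}(1+10\gamma_k)Y_k\le\alpha_kY_k-\alpha_{k+1}\frac mS\gamma_kY_k.$$
For $k\le\tau$ we have $\alpha_k\ge\alpha_{k+1}\ge e^{-33}$. Hence
$$\mathbb EY_\tau\le CY_1,\qquad\mathbb E\sum_{k\le\tau}\gamma_kY_k\le CSY_1/m.\tag{5.2}$$

*The error outside $\Omega_0$.* Put $F_k=\|e^{-(S-S_k)_+L}u_k\|_\rho^2$. Since $0\le(I-\gamma_kL)^m\le e^{-m\gamma_kL}$, Lemma 2 gives $\mathbb E_kF_{k+1}\le F_k+10\gamma_kY_k$. By (5.2),
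$$\mathbb EF_\tau\le F_1+CSY_1/m.$$
Let $v=(I-\gamma_\tau L)^mu_\tau$. If $S_{\tau+1}\ge S$, then $\|v\|_\rho^2\le F_\tau$. If block $\tau$ is calm, then the inequality $1\le e^{-2S\xi}+2S\xi$ and Lemma 1 give
$$\|v\|_\rho^2\le\|e^{-SL}v\|_\rho^2+2S\langle Lv,v\rangle_\rho\le F_\tau+2BSY_\tau/m.$$
Adding the conditional variance, which is at most $10\gamma_\tau Y_\tau$, and using (5.2), we obtain
$$\mathbb E\big[\|u_{\tau+1}\|_\rho^2\,\mathbf 1_{\Omega_0^c}\big]\le\|e^{-SL}u_1\|_\rho^2+CSY_1/m.$$

*The error on $\Omega_0$.* Here no block is calm. Applying (5.1), and then Lemma 4 to each of the $J$ blocks, gives
$$\mathbb E\big[\|u_{J+1}\|_\rho^2\,\mathbf 1_{\Omega_0}\big]\le\frac{4S}m\cdot\frac{0.6^{3j}\|u_1\|_\rho^2}{\epsilon_j}\le\frac{200S}m\|u_1\|_\rho^2,$$
because $4\cdot0.6^3<1$. This completes the proof. ∎

**Proof of (2.4).** Apply Proposition 2 with $g_1=0$. The maximality of $j$ gives $1/m\le C\ln T/T$. The bound for $S<1$ follows from the bound for $S=1$, since $q\ge1$. ∎

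**Proof of Theorem 1.** Let $g^{(j)}$ be the iterate at the start of stage $j$. Put $A_j(\lambda)=\mathbb E\,U_\lambda(g^{(j)},\epsilon_j)$, computed with $m=m_j$, and put $A_j=A_j(\infty)$.

Passing from one stage to the next does not increase $U_\lambda$, because none of $\nu$, $\gamma$ and $\gamma m$ increases. Also $A_1(\lambda)\le\mathcal D(\lambda)+\sigma^2\min\{\lambda,1\}$. Summing Proposition 1, and using $\sum_jj2^{-j}<\infty$, we get
$$A_j(\lambda)+25\sum_{\text{blocks before stage }j}\mathbb E[\omega V]\le\mathcal D(\lambda)+Cq^2\sigma^2\min\{\lambda,1\}.\tag{5.3}$$
In particular, $A_j\le Cq^2\sigma^2$.

Let $50/m_j\le\lambda\le1$ and apply Proposition 2 to stage $j$ with $S=1/\lambda$. Since $e^{-2\xi/\lambda}\le\lambda/(\lambda+\xi)$, the first two terms of its bound are together at most $U_\lambda(g^{(j)},\epsilon_j)$. By (5.3), for some $C_2\ge50$,
$$A_{j+1}\le\mathcal D(\lambda)+C_2q^2\sigma^2\lambda+\frac{C_2}{\lambda m_j}(\sigma^2+A_j).\tag{5.4}$$
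When $m_j\ge4C_2$, the choice $\lambda=4C_2/m_j$ gives
$$A_{j+1}\le2\sigma^2+4C_2^2q^2\sigma^2/m_j+A_j/4.$$
Using $A_j\le Cq^2\sigma^2$ for the finitely many initial indices, induction yields
$$A_j\le C_3\sigma^2(1+q^2/m_j)\quad\text{for all }j.\tag{5.5}$$

Fix $f\in\mathcal H_K$ and put $R=\|f\|_K+q\sigma$. We claim that
$$A_{j+1}\le\|f-f_\rho\|_\rho^2+C(\sigma R+q^2\sigma^2)/\sqrt{m_j}.\tag{5.6}$$
If $R>\sigma\sqrt{m_j}/50$, this follows from (5.5). Otherwise $q^2\le m_j$, so $A_j\le2C_3\sigma^2$. Moreover, $\lambda=\sigma/(R\sqrt{m_j})$ then lies in $[50/m_j,1]$. Inserting it into (5.4) and using (3.1) proves (5.6).

Now let $T\ge10$. The last block completed by time $T$ belongs to a stage of order $j+1$ with $j\ge1$. Use the notation of Section 4 for this block, and condition on its past. Any later iterations up to time $T$ form an incomplete block with step size at most $2\gamma$. By Lemma 2, (3.5) and Proposition 1,
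$$\begin{aligned}\mathbb E\|f_{T+1}-f_\rho\|_\rho^2&\le\mathbb E\|h_m-f_\rho\|_\rho^2+20\gamma\,\mathbb E\,\mathcal E(h_m)\\&\le\mathbb E\,U_\infty(h_m,\gamma^+)+\frac{24V}{\gamma m}\le U_\infty(h_0,\gamma)+\frac{C_1q^2\sigma^2}{m^2}.\end{aligned}$$
Removing the conditioning and applying Proposition 1 to the earlier blocks of this stage gives
$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2\le A_{j+1}+Cq^2\sigma^2/m_j.\tag{5.7}$$
Finally, $2^j\le T\le\sum_{i\le j+2}3i2^i\le Cj2^j$, so $1/m_j\le C\ln T/T$. The theorem follows from (5.6) and (5.7). ∎

### 5.2 Proof of the convergence result

**Proof of Corollary 1.** For this proof we keep $\kappa$ general. By the arithmetic-geometric mean inequality, (2.2) implies, for every $\lambda>0$,
$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2\le\mathcal D(\lambda)+\frac{C\kappa^2\sigma^2\ln T}{\lambda T}+Cq^2\sigma^2\sqrt{\frac{\ln T}T}.\tag{5.8}$$
Take $\lambda=b_\theta^2\mu T^{\theta-1}$, and use $\mathcal D(\lambda)\le\mathcal K(\sqrt\lambda,f_\rho)^2$ and $b_\theta\ge2\kappa$. This proves the inequality.

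Letting $T\to\infty$ in (2.2) with $f$ fixed bounds the upper limit by $\|f-f_\rho\|_\rho^2$, for every $f\in\mathcal H_K$. The matching lower bound holds because $f_{T+1}\in\mathcal H_K$. ∎

## 6 Explicit error rates

### 6.1 Rates for the self-tuning rule

Write $|u|_\beta=\|L^{-\beta}u\|_\rho$ for the Hilbert norm on $L^\beta(\mathcal L^2_{\rho_X})$. By the spectral theorem,
$$\|e^{-SL}u\|_\rho\le(\beta/S)^\beta|u|_\beta.\tag{6.1}$$

**Proof of Theorem 2.** In case (a), we have $\lambda\xi^{2\beta}/(\lambda+\xi)\le\lambda^{2\beta}$, so $\mathcal D(\lambda)\le\lambda^{2\beta}|f_\rho|_\beta^2$. Take $\lambda=(\ln T/T)^{1/(2\beta+1)}$ in (5.8).

In case (b), $\mathcal D(\lambda)\le\lambda|f_\rho|_{1/2}^2$. Divide (5.3) by $\lambda$ and let $\lambda\downarrow0$. Since $\omega/\lambda\uparrow1$, monotone convergence gives
$$\Gamma:=\sum_{t\ge1}\mathbb E[\eta_t^2\mathcal E(f_t)]=\sum_{\text{all blocks}}\mathbb EV<\infty.$$
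By Lemma 3, $\mathbb E\,r(g^{(j)})^2\le\Gamma$ for all $j$.

Put $c=\sup_x|K_x|_\beta$. Given the past, $f_{t+1}-f_\rho$ has mean $(I-\eta_tL)(f_t-f_\rho)$, and its variance in $|\cdot|_\beta$ is at most $c^2\eta_t^2\mathcal E(f_t)$. The operator $I-\eta_tL$ is a contraction in this norm. Hence
$$\mathbb E|f_t-f_\rho|_\beta^2\le|f_\rho|_\beta^2+c^2\Gamma\quad\text{for all }t.$$
Proposition 2 and (6.1) now give $A_{j+1}=O(S^{-2\beta}+S/m_j)$. Take $S=m_j^{1/(2\beta+1)}$ and apply (5.7). ∎

**Proof of Theorem 3.** The bound (2.4) was proved in Section 5. For the rate, apply (6.1) with $S=(T/\ln T)^{1/(2\beta+1)}$. ∎

### 6.2 Lower bounds

**Proof of Theorem 4.** For $p\in(0,1)$ and $a\in\mathbb R$, define $\rho_{p,a}$ as follows. With probability $p$, let $x=1$ and let $y$ be normal with mean $a$ and variance $1/p$. Otherwise let $(x,y)=(0,0)$. Then $f_\rho(x)=ax$, $Lf_\rho=pf_\rho$ and $\int y^2d\rho=1+pa^2$.

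Thus $\rho_{p,0}\in\mathcal P_{\beta'}$. For $a=p^{\beta-1/2}$, which we now fix, $\rho_{p,a}\in\mathcal P_\beta$ and $\|f_\rho\|_\rho=p^\beta$.

*Part 1.* For $T$ samples, the likelihood ratio of $\rho_{p,a}$ to $\rho_{p,0}$ has second moment
$$(1-p+pe^{pa^2})^T\le\exp(2Tp^{2\beta+1})$$
under $\rho_{p,0}$. Choose $p^{2\beta+1}=\delta\ln T/(2T)$, so that this is at most $T^\delta$. The two distributions have the same marginal on $X$. By the Cauchy–Schwarz inequality, under $\rho_{p,a}$,
$$\mathbb E\|\hat f_T\|_\rho\le\big(T^\delta R_T(\beta')\big)^{1/2}=O(T^{-\beta/(2\beta+1)})=o(p^\beta).$$
Therefore $R_T(\beta)\ge(1-o(1))p^{2\beta}$, as claimed.

*Part 2.* Put $S_T=\sum_{t\le T}\eta_t$, $G_T=\sum_{t\le T}\eta_t^2$ and $p=1/(2+2S_T)$. Under $\rho_{p,a}$, the numbers $b_t=\mathbb E(f_t(1)-a)^2$ satisfy $b_1=a^2$ and
$$b_{t+1}=(1-2p\eta_t+p\eta_t^2)b_t+\eta_t^2\ge(1-p\eta_t)^2b_t+\eta_t^2.$$
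Since $\prod_{t\le T}(1-p\eta_t)\ge1/2$, we obtain, for every $\beta>0$,
$$R_T(\beta)\ge pb_{T+1}\ge\tfrac14(p^{2\beta}+pG_T).\tag{6.2}$$
The hypothesis forces $S_T\ge T^{1/(2\beta+1)-o(1)}$. As $G_T\ge S_T^2/T$, applying (6.2) to $\beta'$ gives $R_T(\beta')\ge S_T/(16T)$ for large $T$. This proves part 2.

*Part 3.* By (6.2), $R_T(1/2)\ge(1+G_T)/(8+8S_T)$. Put $H_T=\sum_{t\le T}(1+S_t)^2/t^2$. Hardy's inequality $\sum_{t\le T}(S_t/t)^2\le4G_T$ shows that $H_T\le8(1+G_T)$. Hence
$$\sum_{T\ge2}\frac1{T^2R_T(1/2)^2}\le8^4\sum_{T\ge2}\frac{H_T-H_{T-1}}{H_T^2}\le\frac{8^4}{H_1}<\infty.$$
This excludes $R_T(1/2)=O(\sqrt{\ln T/T})$, because $\sum_{T\ge2}1/(T\ln T)$ diverges. ∎

## Appendix: Proof of Lemma 2

For $\xi\in[0,1]$ we have $\sum_{k\ge0}\xi(1-\xi)^{2k}\le1$ and $\xi(1-\xi)^{2k}\le1/(2k+1)$. Since $\|W^kh\|_\rho^2=\langle LW^{2k}h,h\rangle_K$, every $h\in\mathcal H_K$ satisfies
$$\gamma\sum_{k\ge0}\|W^kh\|_\rho^2\le\|h\|_K^2,\qquad\gamma\|W^kh\|_\rho^2\le\frac{\|h\|_K^2}{2k+1}.\tag{A.1}$$

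We prove both bounds of the lemma by induction, for all $\rho$ and $h_0$ at once. They are trivial for $n=0$. Assume that they hold up to $n$. Then $\mathbb E\,\mathcal E(h_i)\le2\mathcal E(h_0)$ for $i\le n$. By (3.3) and Lemma 1,
$$\mathbb E\|h_k-h_0\|_K^2\le2\gamma k\,\mathcal E(h_0),\qquad k\le n.\tag{A.2}$$

*Step 1: the homogeneous recursion.* Consider the distribution with the same marginal on $X$ and with $y=0$. Its iterates from $h$ are $h_i=P_ih$, where $P_i$ is a random linear operator. They satisfy $\|h_{i+1}\|_K^2\le\|h_i\|_K^2-\gamma h_i(x_i)^2$, so $V_i\le\gamma\|h\|_K^2$. By (3.2), (A.1) and the induction hypothesis,
$$\gamma\,\mathbb E\|P_ih\|_\rho^2\le\Big(\frac1{2i+1}+\frac{21\gamma}{i+1}\Big)\|h\|_K^2\le\frac{2\|h\|_K^2}{i+1},\qquad i\le n.\tag{A.3}$$
A noiseless bound of this type was proved in finite dimension by Dereziński and Dong [8], by a different method.

*Step 2: the first bound.* Return to $\rho$. Put $a_k(x)=\gamma\|W^kK_x\|_\rho^2$ and $b_i(x,y)=\mathbb E(h_i(x)-y)^2$. By (A.1), $\sum_ka_k\le1$ and $a_k\le1/(2k+1)$. Orthogonality of the terms in (3.2) gives
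$$\mathbb E\|N_{n+1}\|_\rho^2\le\gamma\sum_{k=0}^n\int a_kb_{n-k}\,d\rho.\tag{A.4}$$
For $k>n/2$ we have $a_k\le1/(n+1)$, so these terms contribute at most $2\mathcal E(h_0)$ to the sum.

For $k\le n/2$, let $\tilde h$ be obtained by running the recursion from $h_0$ on the samples $z_k,\dots,z_{n-1}$ only. Then $\tilde h$ has the law of $h_{n-k}$, and so
$$b_{n-k}(x,y)\le2b_n(x,y)+2\,\mathbb E(h_n(x)-\tilde h(x))^2.$$
Moreover, $h_n-\tilde h=P(h_k-h_0)$, where $P$ has the law of $P_{n-k}$ and is independent of $h_k$. By (A.2) and (A.3),
$$\mathbb E\|h_n-\tilde h\|_\rho^2\le\frac{4k}{n-k+1}\mathcal E(h_0).$$
The terms with $k\le n/2$ therefore contribute at most
$$2\,\mathbb E\,\mathcal E(h_n)+\sum_{1\le k\le n/2}\frac{8k\,\mathcal E(h_0)}{(2k+1)(n-k+1)}\le8\,\mathcal E(h_0).$$
Thus (A.4) gives $\mathbb E\|N_{n+1}\|_\rho^2\le10\gamma\mathcal E(h_0)$.

*Step 3: the second bound.* Put $\ell=n+1$. By the definition of $V_\ell$, some index $0\le i\le\ell/2$ satisfies $\gamma^2\mathbb E\,\mathcal E(h_i)\le2V_\ell/(\ell+1)$. Write
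$$N_\ell=W^{\ell-i}N_i+\big(h_\ell-\mathbb E[h_\ell\mid h_i]\big).$$
The two terms are orthogonal in expectation. Apply (A.1) and (3.3) to the first. Apply the first bound of the lemma, now known up to $\ell$, to the second. This gives
$$\mathbb E\|N_\ell\|_\rho^2\le\frac{V_\ell}{\gamma(\ell+1)}+10\gamma\,\mathbb E\,\mathcal E(h_i)\le\frac{21V_\ell}{\gamma(\ell+1)},$$
which closes the induction. ∎
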